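\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\zero}{\boldsymbol 0}

\title{Coexistence and Weak-Feedback Convergence in\\ Coupled Adoption-Opinion Dynamics: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MATE model of Alutto, Dabbene, Fontan, Johansson and Ravazzi describes $m\ge2$ technologies that compete on a network while opinions about them evolve. Assuming normalized rates, a strongly connected exposure network, and positive predispositions and dissatisfaction rates, those authors showed that all technologies coexist at some equilibrium. Under one weak-feedback condition this equilibrium is unique, and under a stronger one it attracts every trajectory that does not start fully susceptible. We give simpler, self-contained proofs of all three statements under the same hypotheses. Existence follows from Brouwer's theorem applied to the dynamics itself, and uniqueness from completing a square. Convergence follows from one linear recursion for the distance to the equilibrium. It requires neither the uniqueness theorem, nor a classification of equilibria, nor an analysis of limit points, and it holds under a weaker feedback condition than the original one.
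\end{abstract}

\section{Introduction}
The spread of a technology depends both on contact with its users and on what people think of it. These two mechanisms are classically described by diffusion models \citep{Bass1969} and by models of social influence \citep{DeGroot1974,Friedkin1990}. \citet{AluttoTwo} coupled them for two competing technologies whose dissatisfied users may switch. \citet{AluttoMATE} extended the construction to any number of technologies, under the name Multi-technology AdopTion-opinion co-Evolution (MATE). Their main result, stated in their Theorems~1--3, concerns the \emph{adoption-diffused equilibrium} (ADE), at which every technology has users in every community. Under their standing assumptions and with positive dissatisfaction rates, an ADE exists. If the feedback from adoption to opinions is weak enough, it is unique and attracts every trajectory that does not start fully susceptible.

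Their proof, the only one we know for general $m$, has several stages. They eliminate the population variables to obtain a map on opinion profiles, find an invariant box for it, and apply Brouwer's theorem. They then estimate its partial derivatives to show that it is a contraction, and they classify all equilibria. Next, they use products of three time-varying stochastic matrices to show that the increments of a trajectory vanish. Every limit point is therefore an equilibrium, and the classification and the uniqueness theorem together identify it.

Most of these stages can be avoided by measuring the distance to one equilibrium rather than the increments. This is the usual viewpoint in the perturbation theory of Markov chains \citep{Mitrophanov2005} and in small-gain analysis \citep{Jiang2001}. Mixing and feedback are balanced in a similar way for nonlinear Markov chains, over one step \citep{Butkovsky2013} or several \citep{Shchegolev2021}, and \citet{Butkovsky2013} also notes that Brouwer's theorem gives stationary laws on finite state spaces. What makes this viewpoint available here is a short observation: the susceptible population dies out along every trajectory that does not start fully susceptible, however strong the feedback is.

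We use it to reprove the three theorems at full strength (Section~\ref{sec:eq}), after recalling the model (Section~\ref{sec:model}). First, we obtain an ADE as a fixed point of the dynamics on the face without susceptibles, so no auxiliary map is constructed. Second, we replace the derivative estimates in the uniqueness proof by the classical least-squares characterization of a variance. Third, we deduce convergence directly from existence, using one constant matrix per community. From \citet{AluttoMATE} we keep the stochastic-matrix form of the dynamics, the gain of the opinion layer, and the idea of combining three-step mixing with upper limits. These ingredients are all proved in the appendices. The only external result used is Brouwer's theorem: a continuous map of a nonempty compact convex subset of $\mathbb R^N$ into itself has a fixed point.

\subsection{Notation}
Inequalities between vectors or matrices are entrywise. We write $\one$ and $\zero$ for the vectors of ones and zeros, and $I$ for the identity matrix, whose entries are $I_{k\ell}$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the usual vector norms and the matrix norms they induce. In particular, a nonnegative matrix whose columns all sum to $\alpha$ has $1$-norm $\alpha$. All limits are taken as $t\to\infty$.

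\section{Model Description}\label{sec:model}
Let $\V=\{1,\dots,n\}$ index the communities and $\K=\{1,\dots,m\}$, with $m\ge2$, the technologies. In community $i$, a fraction $s_i$ is susceptible, a fraction $a_i^{[k]}$ uses technology $k$, and a fraction $d_i^{[k]}$ is dissatisfied with it. The community's opinion of technology $k$ is $x_i^{[k]}$. The MATE model is
\begin{subequations}\label{eq:model}
\begin{align}
s_i(t+1)&=s_i(t)-s_i(t)\sum_{k}\beta_i^{[k]}x_i^{[k]}(t)\sum_jW_{ij}a_j^{[k]}(t),\label{eq:s}\\
a_i^{[k]}(t+1)&=(1-\delta_i^{[k]})a_i^{[k]}(t)+\gamma_i^{[k]}x_i^{[k]}(t)\sum_{\ell\ne k}d_i^{[\ell]}(t)
+s_i(t)\beta_i^{[k]}x_i^{[k]}(t)\sum_jW_{ij}a_j^{[k]}(t),\label{eq:a}\\
d_i^{[k]}(t+1)&=\delta_i^{[k]}a_i^{[k]}(t)+\Big(1-\sum_{\ell\ne k}\gamma_i^{[\ell]}x_i^{[\ell]}(t)\Big)d_i^{[k]}(t),\label{eq:d}\\
x_i^{[k]}(t+1)&=(1-\lambda_i^{[k]}-\xi_i^{[k]})p_i^{[k]}+\lambda_i^{[k]}\sum_j\widetilde W_{ij}x_j^{[k]}(t)+\xi_i^{[k]}\sum_jW_{ij}a_j^{[k]}(t).\label{eq:x}
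\end{align}
\end{subequations}
The nonnegative matrices $W$ and $\widetilde W$ describe exposure and social influence. The adoption and switching rates $\beta_i^{[k]},\gamma_i^{[k]}$ lie in $(0,1)$, while the dissatisfaction rates $\delta_i^{[k]}$ and the predispositions $p_i^{[k]}$ lie in $[0,1]$. The weights $\lambda_i^{[k]},\xi_i^{[k]}$ are nonnegative, with $\lambda_i^{[k]}+\xi_i^{[k]}<1$, and form the diagonal matrices $\Lambda^{[k]},\Xi^{[k]}$.

\subsection{Preliminary assumptions and properties}
Our standing hypotheses are those of \citet{AluttoMATE}.

\begin{assumption}\label{ass}
(i) Both $W$ and $\widetilde W$ have unit row sums, and $W$ is irreducible.
(ii) Every $p_i^{[k]}$ is positive.
(iii) In every community, $\sum_k\beta_i^{[k]}\le1$ and $\sum_k\gamma_i^{[k]}\le1$.
\end{assumption}

Initial conditions and equilibria are always taken in the state space
\[
\Y:=\Big\{y=(s,a,d,x)\in[0,1]^{(3m+1)n}:\ s+\sum_k(a^{[k]}+d^{[k]})=\one\Big\}.
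\]
We use the constants $\delta_{i,\min}:=\min_k\delta_i^{[k]}$, $\gamma_{i,\min}:=\min_k\gamma_i^{[k]}$, and
\[
\underline x_i:=\min_k\,(1-\lambda_i^{[k]}-\xi_i^{[k]})p_i^{[k]}>0,
\qquad
\kappa_k:=\frac{\max_i\xi_i^{[k]}}{1-\max_i\lambda_i^{[k]}}.
\]

When a community $i$ is fixed, we abbreviate $a_i^{[k]},d_i^{[k]},\delta_i^{[k]},\gamma_i^{[k]}$ to $a_k,d_k,\delta_k,\gamma_k$ and set
\[
c_k:=\gamma_kx_i^{[k]},\qquad C:=\sum_kc_k\le1,\qquad D:=\sum_kd_k .
\]
Let $w_i:=(a_1,\dots,a_m,d_1,\dots,d_m)$, and let $P_i(x)$ be the matrix of the linear map
\begin{equation}\label{eq:P}
a_k^+=(1-\delta_k)a_k+c_k(D-d_k),\qquad d_k^+=\delta_ka_k+(1-C+c_k)d_k .
\end{equation}
Adding the two equations gives an identity that drives both existence and convergence:
\begin{equation}\label{eq:sum}
a_k^++d_k^+=a_k+(1-C)d_k+c_kD .
\end{equation}
The matrix $P_i(x)$ is nonnegative, and summing \eqref{eq:sum} over $k$ shows that its columns sum to one. Equations \eqref{eq:s}--\eqref{eq:d} give
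\begin{equation}\label{eq:w}
w_i(t+1)=P_i(x(t))\,w_i(t)+b_i(t),\qquad \one^\top b_i(t)=s_i(t)-s_i(t+1),
\end{equation}
where $b_i(t)\ge\zero$ collects the last terms of \eqref{eq:a} and has zero $d$-components. The next proposition gathers elementary facts also used by \citet{AluttoMATE}. It is proved in Appendix~\ref{app:model}.

\begin{proposition}\label{prop:basic}
Let Assumption~\ref{ass} hold and let $y(0)\in\Y$.
\begin{itemize}
\item[(i)] The trajectory stays in $\Y$, $s(t)$ is nonincreasing, and $x_i^{[k]}(t)\ge\underline x_i$ for $t\ge1$.
\item[(ii)] For every equilibrium $y^\star$ and every $k\in\K$,
\[
\limsup\|x^{[k]}(t)-x^{[k]\star}\|_\infty\le\kappa_k\limsup\|a^{[k]}(t)-a^{[k]\star}\|_\infty .
\]
\end{itemize}
\end{proposition}

\section{Equilibrium points and stability analysis}\label{sec:eq}
We begin with the depletion of the susceptibles (Section~\ref{sec:afe}) and then state the three theorems on the ADE (Section~\ref{sec:ade}). Appendix~\ref{app:eq} contains the proofs.

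\subsection{Adoption-free equilibrium}\label{sec:afe}
An equilibrium with $s=\one$ is called \emph{adoption-free}. Any departure from $s=\one$ ends with no susceptibles at all.

\begin{proposition}\label{prop:s}
Under Assumption~\ref{ass}, if $y(0)\in\Y$ and $s(0)\ne\one$, then $s(t)\to\zero$.
\end{proposition}

\begin{remark}
The proof carries over to trajectories the propagation along edges that \citet[Proposition~6]{AluttoTwo} and \citet[Proposition~3]{AluttoMATE} use at equilibria. Since states with $s\ne\one$ lie arbitrarily close to the adoption-free equilibrium, the proposition also shows that this equilibrium is unstable. This was left unproved in \citet[Remark~1]{AluttoMATE}.
\end{remark}

\subsection{Adoption-diffused equilibrium}\label{sec:ade}
An ADE is an equilibrium $y^\star$ with $s^\star=\zero$ and $a_i^{[k]\star},d_i^{[k]\star}>0$ for all $i$ and $k$. The following theorems contain Theorems~1, 2 and~3 of \citet{AluttoMATE}, respectively.

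\begin{theorem}\label{thm:exist}
Let Assumption~\ref{ass} hold and let every $\delta_i^{[k]}$ be positive. Then an ADE exists. Every equilibrium with $s^\star=\zero$ is an ADE and satisfies, for all $i$ and $k$,
\begin{gather}
x^{[k]\star}=(I-\Lambda^{[k]}\widetilde W)^{-1}\big((I-\Lambda^{[k]}-\Xi^{[k]})p^{[k]}+\Xi^{[k]}Wa^{[k]\star}\big),\label{eq:xstar}\\
d_i^{[k]\star}=\frac{\gamma_i^{[k]}x_i^{[k]\star}}{\bar x_i^\star}\,\bar d_i^\star,\qquad
a_i^{[k]\star}=\frac{\gamma_i^{[k]}x_i^{[k]\star}}{\delta_i^{[k]}}\Big(1-\frac{\gamma_i^{[k]}x_i^{[k]\star}}{\bar x_i^\star}\Big)\bar d_i^\star,\label{eq:adstar}
\end{gather}
where $\bar x_i^\star:=\sum_k\gamma_i^{[k]}x_i^{[k]\star}$ and $\bar d_i^\star:=\sum_kd_i^{[k]\star}$.
\end{theorem}

Weak feedback makes the ADE unique.

\begin{theorem}\label{thm:unique}
Let Assumption~\ref{ass} hold and let every $\delta_i^{[k]}$ be positive. There is exactly one ADE if
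\begin{equation}\label{eq:unique}
\max_k\Big(\kappa_k\max_i\frac1{\delta_i^{[k]}}\Big(1+\frac1{2\delta_{i,\min}}\Big)\Big)<1 .
\end{equation}
\end{theorem}

To state the convergence result, put $\mu_i:=\min\{\delta_{i,\min},\gamma_{i,\min}\}$ and
\[
\varepsilon_i:=\underline x_i\,\delta_{i,\min}^2\gamma_{i,\min}^3,
\qquad
\eta_i:=\underline x_i\,\mu_i^2\sum_k\gamma_i^{[k]} .
\]
The first constant is the one used by \citet{AluttoMATE}, and the second is the one our proof produces. Since $\mu_i\ge\delta_{i,\min}\gamma_{i,\min}$, we have $\eta_i\ge m\varepsilon_i$.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass} hold and let every $\delta_i^{[k]}$ be positive. Suppose that $6\max_k\kappa_k<\min_i\varepsilon_i$ or, more generally, that
\begin{equation}\label{eq:conv}
6\max_k\kappa_k<\min_i\eta_i .
\end{equation}
Then there is exactly one ADE $y^\star$, and $y(t)\to y^\star$ whenever $y(0)\in\Y$ and $s(0)\ne\one$.
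\end{theorem}

\begin{remark}
The proof of Theorem~\ref{thm:conv} does not use Theorem~\ref{thm:unique}, which is needed only to obtain uniqueness in the range \eqref{eq:unique}. Nor does it use the fact that every equilibrium is adoption-free or an ADE \citep[Corollary~2]{AluttoMATE}. For positive dissatisfaction rates, that fact is now immediate from Proposition~\ref{prop:s} and Theorem~\ref{thm:exist}.
\end{remark}

\section{Conclusion}
We have reproved the existence, uniqueness and convergence theorems for the MATE model under their original hypotheses. Once the susceptibles are known to vanish, each community is a fixed Markov chain perturbed by the opinion error. Identity \eqref{eq:sum} yields both the stationary law of this chain and its mixing estimate.

The feedback conditions are only sufficient. In particular, we do not determine whether the uniqueness condition \eqref{eq:unique} alone implies convergence.

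\appendix

\section{Proofs of the results in Section~\ref{sec:model}}\label{app:model}
\subsection{Proof of Proposition~\ref{prop:basic}}
(i) Let $y(t)\in\Y$. By Assumption~\ref{ass}, the sum multiplying $s_i(t)$ in \eqref{eq:s} lies in $[0,1]$, so $0\le s_i(t+1)\le s_i(t)$. By \eqref{eq:w}, $w_i(t+1)\ge\zero$ and the total $s_i+\one^\top w_i$ is conserved. The right side of \eqref{eq:x} is a convex combination of numbers in $[0,1]$, and its first term is at least $\underline x_i$. The claim follows by induction.

(ii) Subtracting the equilibrium equation from \eqref{eq:x} gives
\[
\|x^{[k]}(t+1)-x^{[k]\star}\|_\infty\le
\max_i\lambda_i^{[k]}\,\|x^{[k]}(t)-x^{[k]\star}\|_\infty+\max_i\xi_i^{[k]}\,\|a^{[k]}(t)-a^{[k]\star}\|_\infty .
\]
Take upper limits, which are finite by (i), and rearrange. \qed

\section{Proofs of the results in Section~\ref{sec:eq}}\label{app:eq}
\subsection{Proof of Proposition~\ref{prop:s}}
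Each $s_i(t)$ decreases to a limit $s_i^\infty$. Suppose that $s_i^\infty>0$ for some $i$, and let $W_{ij}>0$. For $t\ge1$ and $\ell\ne k$, equations \eqref{eq:s} and \eqref{eq:a} give
\[
s_i(t)-s_i(t+1)\ge s_i^\infty\beta_i^{[k]}\underline x_iW_{ij}\,a_j^{[k]}(t),
\qquad
a_j^{[k]}(t+1)\ge\gamma_j^{[k]}\underline x_j\,d_j^{[\ell]}(t).
\]
By the first inequality every $a_j^{[k]}(t)$ tends to zero. By the second, and since $m\ge2$, so does every $d_j^{[\ell]}(t)$. Hence $s_j^\infty=1$, and the argument can be repeated from $j$. As $W$ is irreducible, we get $s^\infty=\one$, and monotonicity forces $s(0)=\one$. \qed

\subsection{Proof of Theorem~\ref{thm:exist}}
The face $\{y\in\Y:s=\zero\}$ is nonempty, compact and convex. By Proposition~\ref{prop:basic}(i), the continuous update \eqref{eq:model} maps it into itself. By Brouwer's theorem it contains an equilibrium.

Take any equilibrium in this face. Equation \eqref{eq:x} gives \eqref{eq:xstar}, because $\|\Lambda^{[k]}\widetilde W\|_\infty<1$. Fix a community. We have $0<c_k<C$, since opinions are positive and $m\ge2$. Since $b_i=\zero$, identity \eqref{eq:sum} and the first equation in \eqref{eq:P} become
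\[
Cd_k=c_kD,\qquad \delta_ka_k=c_k(D-d_k)=c_k(1-c_k/C)D,
\]
which is \eqref{eq:adstar}. Thus each $a_k$ and $d_k$ is a positive multiple of $D$. They sum to one, so they are all positive. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}
Let $y$ and $y'$ be ADEs, with primes marking quantities that belong to $y'$, and set $X:=\|x-x'\|_\infty$. Fix a community $i$, and put $\theta_k:=c_k/C$ and $h_k:=c_k(1-\theta_k)$. By \eqref{eq:adstar} and the normalization,
\begin{equation}\label{eq:h}
d_k=\theta_kD,\qquad \delta_ka_k=h_kD,\qquad \frac1D=1+\sum_k\frac{h_k}{\delta_k}.
\end{equation}
The number $h_k$ is $C$ times a Bernoulli variance, so it solves a least-squares problem. Indeed, completing the square gives, for every real $z$,
\begin{equation}\label{eq:var}
\sum_\ell c_\ell(I_{k\ell}-z)^2=c_k-2c_kz+Cz^2=h_k+C(z-\theta_k)^2\ge h_k .
\end{equation}
The choice $z=1/2$ gives $h_k\le1/4$. The choice $z=\theta_k'$, for which the primed version of \eqref{eq:var} is an equality, gives
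\[
h_k-h_k'\le\sum_\ell(c_\ell-c_\ell')(I_{k\ell}-\theta_k')^2\le X\sum_\ell\gamma_\ell(I_{k\ell}-\theta_k')^2 .
\]
Each square is at most $1$, and for fixed $\ell$ their sum over $k$ is at most $\sum_k|I_{k\ell}-\theta_k'|\le2$. Using $\sum_\ell\gamma_\ell\le1$, the symmetry between $y$ and $y'$, and $D,D'\le1$, we obtain
\[
|h_k-h_k'|\le X,\qquad |D-D'|\le\Big|\frac1D-\frac1{D'}\Big|\le\frac{2X}{\delta_{i,\min}} .
\]
Therefore
\[
\delta_k|a_k-a_k'|\le|h_k-h_k'|\,D'+h_k|D-D'|\le\Big(1+\frac1{2\delta_{i,\min}}\Big)X .
\]
Apply Proposition~\ref{prop:basic}(ii) to the constant trajectory $y$ and the equilibrium $y'$. It shows that $X$ is at most $X$ times the left side of \eqref{eq:unique}. Hence $X=0$, and \eqref{eq:h} gives $y=y'$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}
Let $y^\star$ be any ADE, which exists by Theorem~\ref{thm:exist}. Fix a community $i$ and the constant matrix $P:=P_i(x^\star)$. We first show that $P$ mixes in three steps, and then compare the trajectory with $y^\star$.

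Since $1-C+c_k\ge1-\sum_{\ell\ne k}\gamma_\ell\ge\gamma_k$, equations \eqref{eq:P} and \eqref{eq:sum} give, for every nonnegative vector $(a,d)$,
\[
d_k^+\ge\mu_i(a_k+d_k),\qquad a_k^++d_k^+\ge c_kD .
\]
We chain these inequalities, writing one plus sign for each application of $P$:
\[
d_k^{+++}\ \ge\ \mu_i(a_k^{++}+d_k^{++})\ \ge\ \mu_ic_kD^{+}\ \ge\ \mu_i^2c_k\sum_\ell(a_\ell+d_\ell).
\]
As $c_k\ge\underline x_i\gamma_k$, it follows that $P^3\ge\nu\one^\top$, where $\nu$ has zero $a$-components and $d$-components $\mu_i^2\underline x_i\gamma_k$. We have $\one^\top\nu=\eta_i$, so the nonnegative matrix $P^3-\nu\one^\top$ has column sums $1-\eta_i$. Hence
\begin{equation}\label{eq:mix}
\|P^3e\|_1\le(1-\eta_i)\|e\|_1+\eta_i|\one^\top e|\qquad\text{for all }e\in\mathbb R^{2m}.
\end{equation}

Now let $s(0)\ne\one$ and put $e(t):=w_i(t)-w_i^\star$, so that $\one^\top e(t)=-s_i(t)$. Since $Pw_i^\star=w_i^\star$, equation \eqref{eq:w} reads
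\[
e(t+1)=Pe(t)+r(t),\qquad r(t):=\big(P_i(x(t))-P\big)w_i(t)+b_i(t).
\]
Replacing $x^\star$ by $x(t)$ changes the vector $(c_k)_k$ by at most $\|x(t)-x^\star\|_\infty$ in $1$-norm. Because $w_i(t)$ has mass at most one, the same bound holds for the resulting change in each of $a^+$ and $d^+$ in \eqref{eq:P}. Thus $\|r(t)\|_1\le2\|x(t)-x^\star\|_\infty+s_i(t)$. Three steps of the recursion, together with \eqref{eq:mix} and $\|P\|_1=1$, give
\[
\|e(t+3)\|_1\le(1-\eta_i)\|e(t)\|_1+\eta_is_i(t)+\sum_{\tau=t}^{t+2}\|r(\tau)\|_1 .
\]
Set $E_i:=\limsup\|w_i(t)-w_i^\star\|_1$ and $X:=\limsup\|x(t)-x^\star\|_\infty$, both of which are finite. By Proposition~\ref{prop:s}, $s_i(t)\to0$, so the last inequality yields $\eta_iE_i\le6X$. Proposition~\ref{prop:basic}(ii) then gives
\[
X\le\max_k\kappa_k\,\max_iE_i\le\frac{6\max_k\kappa_k}{\min_i\eta_i}\,X .
\]
By \eqref{eq:conv}, $X=0$, and hence every $E_i=0$. This proves that $y(t)\to y^\star$. Finally, any ADE is a constant trajectory with $s\ne\one$, so it equals $y^\star$. \qed

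\end{document}
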